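# Condition-Free Computation of Weighted Projections and Search Directions for Linear Programs with an Integer Constraint Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal and dual slack steps of an interior point method are obtained by projecting onto the range of $D^{1/2}A^T$, where the diagonal weight matrix $D$ may be arbitrarily ill conditioned. Hough showed that an orthonormal basis of this space can be computed with an error independent of $D$. Her bound contains a factor $f(A)$ that can be exponentially large. We remove this factor for exact integer data.

Let $A$ be an $m\times n$ integer matrix of rank $m$ with $L$-bit entries, and let the weights have $L$-bit significands and $E$-bit exponents. Our randomized algorithm always returns a matrix within $\epsilon$ of an orthonormal basis. It uses an expected $\tilde O(nm^{\omega-1}(L+\log(1/\epsilon))+nE)$ bit operations, where $\omega$ is a matrix multiplication exponent. No condition number of $A$ or $D$ enters the error or the cost. The two steps follow with an error of at most $\epsilon$ relative to each component of the iterate, at a cost that depends only logarithmically on the departure from centrality. Nondegeneracy is not assumed.

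## 1 Introduction

Consider the dual pair of linear programs

$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge \mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge \mathbf 0\},$$

where $A$ is $m\times n$ of rank $m$. At a feasible iterate with $\mathbf x,\mathbf s>\mathbf 0$, a path-following method chooses a target $\bar\mu\ge0$ and solves

$$A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf s=\mathbf 0,\qquad X\Delta\mathbf s+S\Delta\mathbf x=\bar\mu\mathbf e-XS\mathbf e. \tag{1}$$

Here $X=\operatorname{diag}(\mathbf x)$, $S=\operatorname{diag}(\mathbf s)$, and $\mathbf e=(1,\dots,1)^T$. Put $D=S^{-1}X$ and $\mathbf v=(XS)^{-1/2}(\bar\mu\mathbf e-XS\mathbf e)$. If $P$ is the orthogonal projector onto the range of $D^{1/2}A^T$, then (1) gives

$$D^{1/2}\Delta\mathbf s=P\mathbf v,\qquad D^{-1/2}\Delta\mathbf x=(I-P)\mathbf v. \tag{2}$$

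Hough [9] evaluates (2) by writing $P=Z_1Z_1^T$, where $Z_1$ is, up to a row permutation, an orthonormal factor from the complete orthogonal decomposition (COD) of Hough and Vavasis [10]. With unit roundoff $\epsilon_M$, her Theorem 2 states that

$$\|Z_1-\hat Z_1\|\le \epsilon_M\cdot k\cdot f(A)+O(\epsilon_M^2), \tag{3}$$

where $k$ is a constant. Near the central path she deduces similar bounds on $|\Delta s_i-\Delta\hat s_i|/s_i$ and $|\Delta x_i-\Delta\hat x_i|/x_i$.

The function $f(A)$ comes from estimates that grow with $\chi_A=\sup_D\|(ADA^T)^{-1}AD\|$. This number is at least $\|A_B^{-1}\|$ for every basis $B$. If a single basis matrix is bidiagonal, with $1$ on the diagonal and $-2^L$ above it, then $\chi_A\ge2^{(m-1)L}$. So (3) can require a word length of order $mL$ before it guarantees one correct digit. Exact arithmetic avoids $f(A)$, but its cost grows with $\log\kappa(D)$, which can be exponential in the space needed to store $D$.

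We show that both costs can be avoided for integer $A$. Theorem 2 below replaces the right-hand side of (3) by a prescribed $\epsilon$, for an orthonormal basis that need not be the particular one chosen by COD. Up to logarithmic factors, the expected cost is that of one product of an $m\times m$ and an $m\times n$ matrix with $(L+\log(1/\epsilon))$-bit entries, plus the cost of reading the exponents of $D$.

The method starts from the tableau of a maximum-weight basis. The weights only shrink its entries, so a small absolute error in the tableau suffices. The tableau is too large to write out, and we store it as a sum of rank-one terms of unequal precision. Scaling that sum directly would magnify its errors wherever the true tableau vanishes. We therefore scale only off-diagonal blocks, on which the weights act as contractions. A determinant inequality shows that all blocks of a given size share one precision budget.

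Section 2 develops the arithmetic that we need. The algorithm and the main theorem appear in §3, and the search directions are treated in §4. Related work and conclusions follow.

## 2 Computing with Implicit Matrices

Logarithms are to base 2, $\|\cdot\|$ is the 2-norm, and $\tilde O(t)$ means $O(t\log^{O(1)}t)$. Fix $\omega\in(2,3]$ such that $N\times N$ matrices over any commutative ring can be multiplied in $O(N^\omega)$ operations. We use quasi-linear integer arithmetic. A *$b$-bit number* is a multiple of $2^{-b}$ of absolute value at most $2^b$. We write $H\equiv H'$ if $H-H'$ is an integer matrix. In this section $\ell\ge\log 2N$ is an integer and $\beta=2^\ell$.

**Definition 1** *A matrix $H$ is $(N,\ell)$-represented if we hold integer matrices $C,F,G$, with dimensions $O(N)$ and $O(\ell)$-bit entries, such that $H=CF^{-1}G$. A computation is fast if its output is always correct and its expected cost is $\tilde O(N^\omega\ell)$ bit operations.*

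Transposes and submatrices inherit representations. Sums and products are represented by

$$H_1+H_2=\begin{bmatrix}C_1&C_2\end{bmatrix}\begin{bmatrix}F_1&0\\0&F_2\end{bmatrix}^{-1}\begin{bmatrix}G_1\\G_2\end{bmatrix},\qquad H_1H_2=\begin{bmatrix}C_1&0\end{bmatrix}\begin{bmatrix}F_1&-G_1C_2\\0&F_2\end{bmatrix}^{-1}\begin{bmatrix}0\\G_2\end{bmatrix}.$$

For square $H$, the bordered matrix

$$F'=\begin{bmatrix}F&G\\-C&0\end{bmatrix}\quad\text{satisfies}\quad \det F'=\det F\det H, \tag{4}$$

and $H^{-1}$, if it exists, is the trailing block of $F'^{-1}$. Thus a bounded number of these operations is fast and preserves Definition 1.

We also use *partial linearization*. Let $J$ be an upper shift matrix. The first rows of $(I-\beta J)^{-1}$ and $(\beta I-J)^{-1}$ list nonnegative and negative powers of $\beta$. Hence $\mathbf g_c=(\beta^{-c},\dots,\beta^c)$ has a representation of order $2c+1$. Suppose that a matrix has dimensions $O(N)$, that its $t$th column has $b_t$-bit entries, and that $\sum b_t=O(N\ell)$. It is the product of its matrix of signed base-$\beta$ digits and the block diagonal matrix with blocks $\mathbf g_{\lceil b_t/\ell\rceil}^T$. It is therefore $(N,\ell)$-represented.

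**Definition 2** *A graded sum is an expression $\sum_t\mathbf u_t\mathbf v_t^T/q_t$ in which $\mathbf u_t,\mathbf v_t$ have $b_t$-bit entries, $b_t\ge1$, and the $q_t\le2^{b_t}$ are positive integers totally ordered by divisibility. Its length is $\sum b_t$. It is dyadic if every $q_t=1$.*

The following is the outer product adjoint formula of Storjohann [15], with the running time proved by Birmpilis, Labahn, and Storjohann [1].

**Theorem 1** *Let $\Phi$ be a nonsingular $N\times N$ integer matrix with $O(\ell)$-bit entries. A fast computation yields its Smith invariants $q_1\mid\cdots\mid q_N$, whose product is $|\det\Phi|$, and integer vectors $\mathbf u_t,\mathbf v_t$ with entries in $[0,q_t)$ such that $\Phi^{-1}\equiv\sum_t\mathbf u_t\mathbf v_t^T/q_t$.*

A represented $H$ is the upper right block of the inverse of

$$\begin{bmatrix}I&-C&0\\0&F&-G\\0&0&I\end{bmatrix}.$$

Theorem 1 and Hadamard's inequality thus give a graded sum of length $O(N\ell)$ congruent to $H$.

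We measure the size of a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ by its *height*

$$h(H)=\tfrac12\log\det(I+HH^T)=\sum_i\varphi(\sigma_i),\qquad \varphi(\sigma)=\tfrac12\log(1+\sigma^2).$$

By the Cauchy–Binet formula, $4^{h(H)}$ is the sum of the squares of all minors of $H$, the empty minor being 1. In particular, passing to a submatrix does not increase the height. The function $\varphi$ is increasing and 1-Lipschitz, and $\varphi(t\sigma)\le\varphi(\sigma)+\log t$ for $t\ge1$. So if $H$ has $r$ rows,

$$h(H+H')\le h(H)+r\|H'\|,\qquad h(H\Omega)\le h(H)+r\log\max(1,\|\Omega\|). \tag{5}$$

For represented $H$, apply (4) to $I+HH^T$. This shows that $h(H)=O(N\ell)$ and, with Theorem 1, that a fast computation gives $4^{h(H)}$ exactly.

**Lemma 1** *An $N\times N$ graded sum of length $O(N\ell)$, with any number of terms, can be converted fast into an exact $(N,\ell)$-representation.*

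**Proof:** There are $O(N)$ terms with $b_t>\ell$. Their sum has the form $U\operatorname{diag}(q_t)^{-1}V^T$, and partial linearization applies to $U$, $V$, and $\operatorname{diag}(q_t)$.

Divide the other terms into classes $2^{j-1}<b_t\le2^j$. Class $j$ has $O(N\ell/2^j)$ terms, and its largest $q_t$ is a multiple of the others. It can be multiplied out with $O(\ell/2^j)$ products of $N\times N$ integer matrices with $O(2^j)$-bit entries. The total over all classes is an integer matrix with $O(\ell)$-bit entries divided by one $O(\ell)$-bit integer. $\square$

**Lemma 2** *Given a represented $H$, a fast computation yields a represented $H^\circ\equiv H$ and an explicit matrix $Y$, with $O(\ell)$-bit entries in $[-\frac12,\frac12]$, such that $|H^\circ_{ij}-Y_{ij}|\le1/(8\beta)$ for all $i,j$.*

**Proof:** Take the sum congruent to $H$ given by Theorem 1. Expand $\mathbf u_t=\sum_{0\le a<n_t}\beta^a\mathbf u_{t,a}$ in base $\beta$, where $n_t=\max(1,\lceil(\log q_t)/\ell\rceil)$. Then $N'=\sum n_t=O(N)$. Let $U$ have the columns $\mathbf u_{t,a}$, and let $V$ have as columns the fractional parts $\{\beta^a\mathbf v_t/q_t\}$. Since $U$ is integral, $H\equiv UV^T$.

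Compute $n_t+O(1)$ base-$\beta$ digits of each entry of $\mathbf v_t/q_t$, at total cost $\tilde O(N^2\ell)$. These give every entry of $V$ to within $1/(8N'\beta^2)$. One matrix product then gives $UV^T$ to within $1/(8\beta)$ in each entry. Write that product as $Y'+Y$, where $Y'$ is a nearest integer matrix, and put $H^\circ=UV^T-Y'$.

It remains to represent $V$ exactly. If $\mathbf r_{t,a}$ is the vector of $a$th digits of $\mathbf v_t/q_t$, then the columns of $V$ belonging to $t$ are

$$[\mathbf v_t/q_t,\,-\mathbf r_{t,1},\dots,-\mathbf r_{t,n_t-1}]\,(I-\beta J)^{-1}.$$

The matrix with columns $\mathbf v_t/q_t$ is represented by partial linearization. The digit columns form an integer matrix, and the factors $I-\beta J$ form one block diagonal integer matrix. A bounded number of operations therefore represents $V$. $\square$

**Lemma 3** *Let $H$ be represented and have $k$ columns, and let $b\ge1$ satisfy $kb=O(N\ell)$. A fast computation either returns every entry of $H$ to within $2^{-b}$ or refuses. It refuses only if $\|H\|>2^b$.*

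**Proof:** Take the least integer $c$ with $\beta^c\ge8\sqrt k\,2^b$. Then $kc=O(N)$, so

$$[\beta^{-c}H,\dots,\beta^cH]=H(\mathbf g_c\otimes I_k)$$

is represented. Refuse if $h(4\beta^{-c}H)>1/2$. This cannot happen when $\|H\|\le2^b$, because $(1+1/(4k))^k<2$. If we do not refuse, then $\|\beta^{-c}H\|\le1/4$.

Apply Lemma 2 to the displayed matrix. For each entry $\xi$ of $H$ we obtain numbers $y_a\in[-\frac12,\frac12]$ with

$$\beta^a\xi=z_a+y_a+\delta_a,\qquad z_a\in\mathbb Z,\quad|\delta_a|\le1/(8\beta),\quad -c\le a\le c.$$

We have $|z_{-c}|<1$, so $z_{-c}=0$. Also, $z_{a+1}-\beta z_a$ is the integer nearest to $\beta y_a-y_{a+1}$, since $|\beta\delta_a-\delta_{a+1}|<1/2$. These integers are signed base-$\beta$ digits of $z_c$. Assemble $z_c$ and return $\beta^{-c}z_c$, whose error is at most $\beta^{-c}$. $\square$

**Lemma 4** *Let $Z$ be $N\times k$ with orthonormal columns. Let $\Omega$ be $N\times k$ with independent entries uniform on $\{1,\dots,\nu\}$. Then $\sigma_{\min}(Z^T\Omega)\ge k^{-1/2}$ except with probability at most $3k\sqrt N/\nu$.*

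**Proof:** Fix all columns of $\Omega$ except the $i$th, and choose a unit vector $\mathbf a$ orthogonal to the other columns of $Z^T\Omega$. Some entry of $Z\mathbf a$ has magnitude at least $N^{-1/2}$. Given the rest of $\Omega$, at most $2\sqrt N+1$ values of the matching entry of column $i$ make $|(\mathbf a^TZ^T\Omega)_i|<1$. So, outside the stated probability, each column of $Z^T\Omega$ is at distance at least 1 from the span of the others. Each row of the inverse then has norm at most 1. $\square$

The next lemma compresses a matrix to a length governed by its height, whatever the size of the numbers that represent it.

**Lemma 5** *Let $H$ be $N\times N$ and represented, and let $\lambda$ be an integer with $\log2N\le\lambda=O(\ell)$. A fast computation yields a dyadic graded sum $\hat H$ with $2N$ terms such that*

$$\|H-\hat H\|\le2^{-\lambda},\qquad \operatorname{length}(\hat H)\le2h(H)+c_0N\lambda,$$

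*where $c_0$ is an absolute constant.*

**Proof:** Draw an $N\times N$ matrix $\Omega$ as in Lemma 4, with $\nu$ the least power of two above $6N^{5/2}$. Let $\Omega_k$ be its first $k$ columns, and put

$$Q_k=(I+H\Omega_k\Omega_k^TH^T)^{-1},\qquad Q_0=I.$$

Let $j_*$ be least with $2^{j_*}>N$. For $0\le j<j_*$, set $k=2^j-1$ and $k'=\min(2^{j+1}-1,N)$, and let $\Omega'$ consist of columns $k+1,\dots,k'$ of $\Omega$. Define

$$U_j=Q_kH\Omega',\qquad V_j=H^TQ_{k'}H\Omega'.$$

The identity $Q_k-Q_{k'}=Q_k(Q_{k'}^{-1}-Q_k^{-1})Q_{k'}$ gives $(Q_k-Q_{k'})H=U_jV_j^T$. With $U_{j_*}=Q_NH$ and $V_{j_*}=I$, we obtain for every draw

$$H=\sum_{j=0}^{j_*}U_jV_j^T. \tag{6}$$

Each $U_j$ and $V_j$ is represented and has at most $2^j$ columns. There are $2N$ rank-one terms in all.

We next bound the factors. Let $Z_k$ hold the leading $k$ right singular vectors of $H$. Call the draw good if $\sigma_{\min}(Z_k^T\Omega_k)\ge N^{-1/2}$ for all $1\le k\le N$. By Lemma 4 this has probability at least $1/2$. For a good draw, put $\Pi=\Omega_k(Z_k^T\Omega_k)^{-1}Z_k^T$. Since $Z_k^T(I-\Pi)=0$,

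$$\|H(I-\Pi)\|\le\sigma_{k+1}\|I-\Pi\|\le(1+\nu N^{3/2})\sigma_{k+1},$$

where $\sigma_i=0$ for $i>N$. Also $\|Q_k^{1/2}H\Omega_k\|\le1$, so $\|Q_k^{1/2}H\Pi\|\le\sqrt N$. Hence $\|Q_k^{1/2}H\|\le2\nu N^{3/2}(1+\sigma_{k+1})$, and this holds for $k=0$ as well. Using $\|\Omega'\|\le\nu N$ and $\|Q_{k'}^{1/2}H\Omega'\|\le1$, we find

$$\|U_j\|,\ \|V_j\|\le\rho_j:=2\nu^2N^{5/2}(1+\sigma_{2^j}).$$

Notice that

$$\log\rho_j\le\varphi(\sigma_{2^j})+O(\lambda)\le h(H)/2^j+O(\lambda).$$

From $h(H)$ we can therefore compute integers $a_j\ge\log\rho_j$ with $2^ja_j=O(N\ell)$. Apply Lemma 3 to $U_j$ and $V_j$ with $b=a_j+3\lambda+4$. Discard the draw if that computation refuses or returns an entry of magnitude above $2^{a_j+1}$. Otherwise let $a_j'\ge0$ be the least integer such that $2^{a_j'}$ bounds the returned entries. Truncate them toward zero to $b_j=a_j'+3\lambda+3$ fractional bits.

The truncated entries are within $2^{1-b_j}$ of the true ones, whether or not the draw is good. Each entry of each rank-one term in (6) thus changes by at most $6\cdot2^{a_j'-b_j}\le2^{-3\lambda}$. The total error has norm at most $2N^22^{-3\lambda}\le2^{-\lambda}$.

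A good draw is not discarded and has $a_j'\le\log\rho_j+2$. Since $\varphi(\sigma_i)$ is nonincreasing in $i$, its length is at most

$$\sum_j2^j\bigl(\varphi(\sigma_{2^j})+O(\lambda)\bigr)\le2h(H)+c_0N\lambda.$$

Discard any draw that violates this bound. At most two draws are needed on average. $\square$

## 3 Computing the Orthonormal Basis

Let $A$ be an integer matrix of rank $m$ with $|a_{ij}|\le2^L$, where $L\ge1$. We assume that the weights are given as

$$d_i=2^{f_i}\alpha_i/\alpha_i',\qquad 1\le\alpha_i,\alpha_i'\le2^L,\quad|f_i|\le2^E, \tag{7}$$

with $\alpha_i,\alpha_i',f_i$ integers. This covers floating-point numbers and their quotients.

Append zero columns of weight 1 so that $m$ divides $n$. This at most doubles $n$ and only adds zero rows to an exact orthonormal basis. Write $D^{1/2}=\Theta W$, where $W=\operatorname{diag}(w_i)$ consists of powers of two and $I\preceq\Theta\preceq2I$. Order the columns so that $w_1\ge\cdots\ge w_n$. Set

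$$\lambda=\lceil\log(100n^2/\epsilon)\rceil,\qquad\eta=2^{-\lambda},\qquad\tau=L+\lambda.$$

Every use of Lemma 5 below is with this $\lambda$.

For a basis $B$, split the nonbasic indices into groups $\Gamma_1,\dots,\Gamma_g$ of size $m$, and put

$$T_k=A_B^{-1}A_{\Gamma_k},\qquad\tilde T_k=W_B^{-1}T_kW_{\Gamma_k},\qquad T=[T_1,\dots,T_g],\qquad\tilde T=[\tilde T_1,\dots,\tilde T_g].$$

Rows and columns keep their indices from $\{1,\dots,n\}$. Call $B$ *greedy* if $T_{ij}=0$ whenever $j<i$. Equivalently, $B$ is the lexicographically first basis. Let $M=[I\ \ \tilde T]$. When the coordinates are listed in the order $B,\Gamma_1,\dots,\Gamma_g$, the range of $D^{1/2}A^T$ is the range of $\Theta M^T$.

Let $R_k$ be the square matrix indexed by $B\cup\Gamma_k$ in increasing order, equal to $T_k$ on $B\times\Gamma_k$ and zero elsewhere. Pad it with zeros to order $r_0$, the power of two in $[2m,4m)$, and give the new indices weight $w_n$. Then $B$ is greedy if and only if every $R_k$ is upper triangular.

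For $r=1,2,4,\dots,r_0/2$, cut the indices of $R_k$ into consecutive intervals $\mathcal I_1,\mathcal J_1,\mathcal I_2,\mathcal J_2,\dots$ of size $r$. The submatrices $R_k[\mathcal I_a,\mathcal J_a]$ are the *upper blocks* of order $r$, and the $R_k[\mathcal J_a,\mathcal I_a]$ are the *lower blocks*. Every off-diagonal entry lies in exactly one block.

**Lemma 6** *For every basis, $h(T)\le m\tau$. If the basis is greedy, then $h(\tilde T)\le m\tau$, and for each $k$ and $r$,*

$$\sum_ah\bigl(R_k[\mathcal I_a,\mathcal J_a]\bigr)\le m\tau. \tag{8}$$

**Proof:** Since $|\det A_B|\ge1$, Hadamard's inequality gives

$$4^{h(T)}=\det(AA^T)/\det(A_B)^2\le(n4^L)^m\le4^{m\tau}.$$

Now let $B$ be greedy. A nonzero minor of $T$ has a nonzero term in its determinant expansion. This term matches each of its rows $i$ to a column $j$ with $w_j\le w_i$. So the scaling does not increase the magnitude of any minor, and $h(\tilde T)\le h(T)$.

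For (8), choose a square submatrix, possibly empty, in each upper block of order $r$. The union of the chosen rows and columns defines a block triangular submatrix of $R_k$, because $R_k[\mathcal I_a,\mathcal J_{a'}]=0$ for $a>a'$. Its determinant is the product of the chosen minors. Distinct choices give distinct submatrices. Summing squares yields

$$\prod_a4^{h(R_k[\mathcal I_a,\mathcal J_a])}\le4^{h(R_k)}\le4^{h(T)}.\qquad\square$$

An outline of the algorithm follows. The proof of Theorem 2 specifies the tests and precisions.

**Algorithm: Compressed Tableau (CT)**

**Step 1:** Find the lexicographically first basis $B$ modulo a random prime. Compress each $R_k$ by Lemma 5.

**Step 2:** Test whether every lower block is exactly zero. If not, return to Step 1.

**Step 3:** Compress each upper block separately and apply the weights to it. Assemble the results into $\hat M=[I,\hat T_1,\dots,\hat T_g]$.

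**Step 4:** Compute a graded sum $K\approx\hat M\Omega$ for a random $\Omega$, and evaluate $Y=K^{-1}\hat M$.

**Step 5:** Orthonormalize $\Theta Y^T$. Restore the original order of the rows and delete the appended ones.

**Theorem 2** *Let $A\in\mathbb Z^{m\times n}$ have rank $m$ and entries bounded by $2^L$, let $D$ satisfy (7), and let $0<\epsilon\le1/2$. Algorithm CT always returns a matrix $\hat Z$, with $O(L+\log(n/\epsilon))$-bit entries, such that*

$$\|Z-\hat Z\|\le\epsilon \tag{9}$$

*for some orthonormal basis $Z$ of the range of $D^{1/2}A^T$. In particular, $\|P-\hat Z\hat Z^T\|\le3\epsilon$. The expected number of bit operations is*

$$\tilde O\bigl(nm^{\omega-1}(L+\log(1/\epsilon))+nE\bigr). \tag{10}$$

**Proof:** Finding and sorting the exponents of $W$ costs $\tilde O(n(L+E))$. We take the steps in order.

*Step 1.* Choose a prime $p$ at random from the first $4m\tau$ primes. The lexicographically first basis modulo $p$, also called the column rank profile, takes $O(nm^{\omega-1})$ field operations [11]. Choose again if the rank modulo $p$ is below $m$. Otherwise $A_B$ is nonsingular over $\mathbb Q$.

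The determinant of the true greedy basis has at most $m\tau$ prime divisors. For any other prime, the reduced echelon form of $A$ over $\mathbb Q$ reduces to the one modulo $p$. Hence $B$ is greedy with probability at least $3/4$.

Each $R_k$ is $(r_0,\tau)$-represented. Lemma 5 gives a graded sum $\hat R_k$ with $\|\hat R_k-R_k\|\le\eta$, and Theorem 1 gives a graded sum $R_k'\equiv R_k$. Both have length $O(m\tau)$.

Restrict these sums to a block of order $r$. By Lemma 1, the restrictions are $(r,\ell_r)$-represented with $\ell_r=\tau r_0/r$. Fast computations on all $r_0/r$ blocks of this order cost

$$\tilde O\bigl((r_0/r)\,r^\omega\ell_r\bigr)=\tilde O(r^{\omega-2}m^2\tau)\le\tilde O(m^\omega\tau).$$

There are $O(\log2m)$ orders and fewer than $n/m$ groups. So the block computations in Steps 2 and 3 fit within (10).

*Step 2.* Let $H$ be a lower block of order $r$, and let $\hat H$ and $H'$ be the matching blocks of $\hat R_k$ and $R_k'$. Using Lemma 2, test whether

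$$4^{h(\hat H)}\le5/4\qquad\text{and}\qquad h\bigl((H')^\circ\bigr)=0.$$

Suppose $H=0$. The first condition holds since $(1+\eta^2)^r\le5/4$. The second holds since $(H')^\circ$ is an integer matrix with entries of magnitude below 1. Conversely, the two conditions imply $\|H\|\le1/2+\eta<1$ and $H\equiv0$, so $H=0$. Thus Step 2 accepts exactly the greedy basis, and the expected number of restarts is $O(1)$.

*Step 3.* Let $H=R_k[\mathcal I,\mathcal J]$ be an upper block of order $r$. Apply Lemma 5 to $\hat R_k[\mathcal I,\mathcal J]$. By (5), the result is a dyadic sum of $2r$ terms, within $2\eta$ of $H$, of length $2h(H)+O(r\lambda)$.

Let $w_*$ be the least weight in $\mathcal I$. The scaled block is

$$W_{\mathcal I}^{-1}HW_{\mathcal J}=(w_*W_{\mathcal I}^{-1})\,H\,(W_{\mathcal J}/w_*),$$

and both outer factors have norm at most 1. Apply them to the two vectors of each term $t$, and truncate toward zero to $b_t+3\lambda+1$ fractional bits. This adds an error of norm at most $2r^22^{-3\lambda}\le\eta$, and it adds $O(r\lambda)$ to the length. The scalings are binary shifts, and a sufficiently long shift simply returns zero. Forming all the exponent differences costs $\tilde O(n(E+\log 2L))$.

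Extend the vectors by zeros, add the sums for all upper blocks, and restrict to $B\times\Gamma_k$. This gives $\hat T_k$. By (8), each block order contributes length $O(m\tau)$. Lemma 1 therefore gives an $(m,\ell)$-representation of $\hat T_k$ with $\ell=\tau\log r_0$. There are fewer than $4n$ upper blocks altogether, each with error at most $3\eta$, so

$$\|\hat M-M\|\le12n\eta. \tag{11}$$

Since $MM^T=I+\tilde T\tilde T^T$, we have $h(M)\le h(\tilde T)+m/2$. Lemma 6 and (5) now give $h(\hat M)=O(m\tau)$.

*Step 4.* Draw an $n\times m$ matrix $\Omega$ as in Lemma 4, with $\nu$ the least power of two above $12n^{3/2}$. Split it into square blocks $\Omega^{(0)},\dots,\Omega^{(g)}$. Put $K_0=\Omega^{(0)}$, and obtain $K_k$ by applying Lemma 5 to $K_{k-1}+\hat T_k\Omega^{(k)}$.

The matrix being compressed is within $k\eta\le1$ of a submatrix of $\hat M$ times a submatrix of $\Omega$. By (5), its height is $O(m\tau)$, uniformly in $k$. Hence every $K_k$ has length $O(m\tau)$ and is $(m,\ell)$-represented by Lemma 1. In particular, the constants in Definition 1 do not grow with $k$. The final sum $K=K_g$ satisfies

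$$\|K-\hat M\Omega\|\le n\eta\le1/(2\sqrt m).$$

Write $\hat M=\Lambda Z_0^T$, where $\Lambda$ is square and $Z_0$ has orthonormal columns. Since $\hat M$ contains an identity block, $\|\Lambda^{-1}\|\le1$. Thus $K=\Lambda\Psi$ with $\|\Psi-Z_0^T\Omega\|\le1/(2\sqrt m)$. Whenever $K$ is nonsingular,

$$Y=K^{-1}\hat M=\Psi^{-1}Z_0^T,\qquad\sigma_{\min}(Y)\ge1/(\nu n+1).$$

By Lemma 4, with probability at least $3/4$ the matrix $K$ is nonsingular and $\|Y\|\le2\sqrt m$.

To certify nonsingularity, reduce the bordered matrix (4) of $K$ modulo a random prime. Its determinant has $O(m\ell)$ bits, so a choice among the first $O(m\ell)$ primes succeeds with probability at least $3/4$ when $K$ is nonsingular. Then apply Lemma 3 to each square block of $Y$ with $b=c_1\tau$, where $c_1$ is a sufficiently large constant. Repeat Step 4 if the modular test fails, if Lemma 3 refuses, or if a returned entry exceeds $3\sqrt m$ in magnitude.

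The expected number of attempts is $O(1)$, and each costs $\tilde O((n/m)m^\omega\ell)$. On acceptance, $Y$ is known to within $2^{-c_1\tau}$ in each entry, and $\|Y\|\le4n^{3/2}$.

*Step 5.* The matrix $U_0=\Theta Y^T/(8n^2)$ has singular values in $[(2n)^{-O(1)},1]$. Let $Z'$ be its orthonormal polar factor. We use the Newton–Schulz iteration

$$U\mapsto U(3I-U^TU)/2.$$

It preserves singular vectors and maps a singular value $\sigma\in(0,1]$ to $\sigma'=\sigma(3-\sigma^2)/2\in(0,1]$. We have $\sigma'\ge11\sigma/8$ for $\sigma\le1/2$, and always $1-\sigma'\le\frac32(1-\sigma)^2$. So $t=O(\log n+\log\tau)$ exact steps come within $\epsilon/4$ of $Z'$.

The iteration map is 8-Lipschitz on $\{\|U\|\le2\}$. Errors of norm at most $8^{-t-1}\epsilon/4=2^{-O(\tau)}$ in $U_0$ and in each step therefore change the result by at most $\epsilon/4$. This fixes $c_1$, and it shows that $O(\tau)$ bits suffice for $\Theta$ and the iterates. We obtain $\|\hat Z-Z'\|\le\epsilon/2$ at cost $\tilde O(nm^{\omega-1}\tau)$.

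Finally, $Z'$ spans exactly the range of $\Theta\hat M^T$. A unit vector in this range is $\Theta\hat M^T\mathbf a$ with $\|\mathbf a\|\le1$. By (11), it is within $24n\eta$ of $\Theta M^T\mathbf a$, which lies in the range of $P$. Thus $\|Z'-PZ'\|\le24n\eta<1$. The polar factor $Z$ of $PZ'$ is an orthonormal basis of the range of $P$, and $\|Z-PZ'\|\le24n\eta$. Hence

$$\|Z-\hat Z\|\le48n\eta+\epsilon/2\le\epsilon.$$

It follows that $\|P-\hat Z\hat Z^T\|\le2\epsilon+\epsilon^2\le3\epsilon$. $\square$

When $n=2m$, the projector itself can be formed within (10). For that task the exponent of $m$ cannot be lowered without a faster algorithm for integer matrix multiplication. To see this, take a nonzero integer matrix $H$, and let $A=[I\ \ H]$ and $D=\operatorname{diag}(I,\delta I)$ with $\delta\le1/(8\|H\|^4)$. The leading block of $P$ is $P_{11}=(I+\delta HH^T)^{-1}$, and

$$\|\delta^{-1}(I-P_{11})-HH^T\|\le\delta\|H\|^4\le1/8.$$

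Knowing $P$ to within $\delta/8$, which requires only $O(L+\log m)$ bits of accuracy, determines $HH^T$ by rounding. An off-diagonal block of $HH^T$ is an arbitrary matrix product.

## 4 Computing $\Delta\mathbf s$ and $\Delta\mathbf x$

The basis $Z$ in (9) differs from $Z_1$ in (3) by an orthogonal factor on the right, which cancels in (2). We can therefore pass to componentwise bounds by the scaling argument of [9]. Instead of assuming $XS\mathbf e\approx\mu\mathbf e$, we put

$$\pi=\min_ix_is_i,\qquad\gamma=\max\{\bar\mu,x_1s_1,\dots,x_ns_n\}/\pi.$$

**Corollary 1** *Let $A$ and $\epsilon$ be as in Theorem 2. Let $\mathbf x,\mathbf s>\mathbf 0$ and $\bar\mu\ge0$ consist of binary floating-point numbers with $L$-bit significands and $E$-bit exponents. One can compute $\Delta\hat{\mathbf s}$ and $\Delta\hat{\mathbf x}$ such that the solution of (1) always satisfies*

$$\frac{|\Delta s_i-\Delta\hat s_i|}{s_i}\le\epsilon,\qquad\frac{|\Delta x_i-\Delta\hat x_i|}{x_i}\le\epsilon\qquad(1\le i\le n),$$

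*in an expected $\tilde O(nm^{\omega-1}(L+\log(\gamma/\epsilon))+nE)$ bit operations.*

**Proof:** Put $\bar{\mathbf v}=\mathbf v/\sqrt\pi$. Since $|\bar\mu-x_is_i|\le\gamma\pi$, we have $\|\bar{\mathbf v}\|\le\gamma\sqrt n$. By (2),

$$\frac{\Delta s_i}{s_i}=\sqrt{\frac{\pi}{x_is_i}}\,(P\bar{\mathbf v})_i,\qquad\frac{\Delta x_i}{x_i}=\sqrt{\frac{\pi}{x_is_i}}\,(\bar{\mathbf v}-P\bar{\mathbf v})_i,$$

and the square roots are at most 1. Apply Theorem 2 with tolerance $\epsilon/(6\gamma\sqrt n)$. Replacing $P\bar{\mathbf v}$ by $\hat Z(\hat Z^T\bar{\mathbf v})$ changes each right-hand side by at most $\epsilon/2$. Evaluating the result with $O(\log(n\gamma/\epsilon))$-bit numbers contributes at most another $\epsilon/2$. Multiply by $s_i$ and $x_i$ exactly. $\square$

In the usual neighborhoods of the central path, with $\bar\mu\le\mathbf x^T\mathbf s/n$, the number $\gamma$ is polynomial in $n$. The cost is then (10).

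## 5 Related Work

Weight-independent forward error bounds for least-squares problems were established by Vavasis [16], Hough and Vavasis [10], and Bobrovnikova and Vavasis [2]. Hough [9] extended them to the basis and the steps studied here. These bounds depend on condition measures of $A$. Wei and Liu [18] give a block Gram–Schmidt method for the same problem that relies on a tolerance for rank decisions. For diagonally scaled totally unimodular matrices, Demmel et al. [4] obtain accurate decompositions by exploiting the special values of the minors. Theorem 2 places no restriction on the minors.

In the bit model, Storjohann [14] solves integer linear systems exactly in matrix multiplication time. Applied to (1), his method must write the weights as integers, so its cost grows linearly with $\log\kappa(D)$. The regression bounds of Ghadiri, Peng, and Vempala [5] and the sparse solver of Kelner [12] depend on logarithms of condition numbers.

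One can avoid both $\kappa(D)$ and $\chi_A$ by running a weight-independent method with $O(m\tau)$-bit numbers. This costs $\tilde O(nm^3\tau)$ for COD, and would still cost $\tilde O(nm^\omega\tau)$ for a method using only $O(nm^{\omega-1})$ operations. Bound (10) saves a factor of $m$ over the latter. For $\omega<3$ and $n\ge2m$, it is also below the worst-case size, of order $nm^2L$, of the tableau written in fixed point. We know of no earlier algorithm that achieves (9) at the cost (10).

Several ingredients are borrowed.

- The maximum-weight basis and its scaled tableau appear in [16] and in Monteiro, O'Neal, and Tsuchiya [13].
- Theorem 1 and partial linearization of integer matrices are from [1, 15]. The closure rules for $CF^{-1}G$ are the classical ones for realizations of linear systems.
- Charging the work caused by ill-conditioning to a determinant is an idea found in Clarkson [3].
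- The norm estimate in Lemma 5 is a regularized form of the randomized range finder argument [7].
- The block partition is that of hierarchical matrices [6], and the iteration in Step 5 is standard [8].

The new step is to combine compression by height with inequality (8), so that weights of any range can be applied within one precision budget.

## 6 Conclusions

For an integer constraint matrix, the factor $f(A)$ can be removed from Hough's bounds for the orthonormal basis and for $\Delta\mathbf x$ and $\Delta\mathbf s$. The resulting bounds have no higher-order terms. With classical matrix multiplication, the expected cost is within logarithmic factors of that of COD at word length $L+\log(1/\epsilon)$. With fast multiplication it is asymptotically lower. Randomness affects only the running time.

The matrix $A$ must be known exactly. For example, let

$$A=\begin{bmatrix}1&1&0\\1&1+\delta&1\end{bmatrix},\qquad D=\operatorname{diag}(t,t,1).$$

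Then $P_{33}=1$ if $\delta=0$, while $P_{33}\to0$ as $t\to\infty$ for every $\delta\ne0$; see also [17]. A floating-point $A$ is covered after it is scaled to integers, since row scalings leave $P$ unchanged and column scalings can be absorbed in $D$. Any remaining spread in the exponents of $A$ counts toward $L$.

The algorithm uses variable-precision arithmetic, does not exploit sparsity, and has not been tested numerically. We have not treated $\Delta\mathbf y$. Whether $\chi_A$ can also be removed from its absolute error bound at the cost (10) is left open.
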